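# The limits of tuple-based species tree estimation when taxa are missing at random

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Nute, Chou, Molloy and Warnow studied "Type 1" species tree methods, such as exact ASTRAL, which combine statistics computed separately on each set of $\ell$ of the $n$ taxa. They showed that these methods keep their consistency under the multi-species coalescent if taxa are deleted independently of the gene trees and every $\ell$ taxa can occur together. We ask how far the independence assumption can be relaxed.

**Results:** The input is an unordered collection of true gene tree topologies. We study a two-phase model in which each gene is first sequenced for a random set of taxa, and is then completed with a probability that depends on the tree seen so far. Such data are missing at random in Rubin's sense, and a likelihood method remains consistent. We prove three lower bounds in this model.

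1. Suppose that internal branches have length at least $f$ and that any four taxa occur together with probability at least $\rho$. If $f>\ln(1/\rho)$, exact ASTRAL tolerates even adversarial deletion. If $f<\ln(1/\rho)$ and $n\ge c(f,\rho)\ell^2$, every Type 1 method has worst-case error at least $2/3-o(1)$ as the number of genes grows.
2. If $n>2\ell$, any species tree with sufficiently short branches can imitate any other such tree exactly on every set of $\ell$ taxa, while the pattern of missing taxa remains exactly *i.i.d.*
3. If $n\ge5$, no method that maximizes a sum of per-gene scores over unrooted topologies is consistent.

**Conclusions:** The guarantee for Type 1 methods does not extend from independent deletion to data missing at random, although the species tree can still be recovered from such data.

**Keywords:** Species tree, Multi-species coalescent, Missing at random, Statistical consistency, Lower bounds, ASTRAL

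## Background

Gene trees can differ from the species tree because of incomplete lineage sorting, which is described by the multi-species coalescent (MSC). Summary methods such as ASTRAL [2] and MP-EST [3] are statistically consistent under this model when gene trees are correct and complete. In practice most genes lack some taxa.

Nute et al. [1] developed a theory for this situation. Their Theorem 4 covers a large class of methods, the Type 1 tuple-based methods, under deletion that is independent of the gene tree. Their Theorem 3 shows that no method survives an adversary who sees the whole gene tree and may discard it. Later theory for independent deletion has concentrated on distance methods. Rhodes et al. [4] showed that NJst and ASTRID can be inconsistent, refuting Theorem 11 of [1], and Morel et al. [5] introduced Asteroid to cope with missing taxa. The positive result for Type 1 methods was not affected.

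Statistics recognizes a standard condition between independent and adversarial deletion. Data are *missing at random* (MAR) if the probability of a pattern of missingness depends only on the values observed under that pattern [6, 7]. This is the situation when a locus is tried on a few species and the resulting tree determines whether it is sequenced in the others.

Likelihood inference can ignore a MAR mechanism, while averages over the available cases can be biased [8]. Bias alone does not rule out Type 1 methods. Such a method has the tree frequencies on all small sets of taxa, together with the frequencies of absences, and might use them to correct the bias. We show that in general no correction exists, and we find the exact branch length at which it becomes impossible.

We know of no earlier lower bound for species tree estimation from MAR data. The negative results in [1, Theorem 3] and [4] concern, respectively, data that do not determine the species tree and one particular statistic. Ours apply to entire classes of methods, on data that do determine the species tree.

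## Methods

### Theoretical framework

**Multi-species coalescent** Let $\mathcal X$ be a set of $n\ge5$ taxa. A *model species tree* $\mathcal T$ is a rooted binary tree on $\mathcal X$ whose internal branches have finite positive lengths in coalescent units. One lineage is sampled per taxon, and each pair of lineages in a population coalesces at rate 1. Let $G$ be the unrooted topology of the resulting gene tree. The goal is to estimate the unrooted topology of $\mathcal T$ from $m$ independent genes.

The distribution of $G$ extends continuously to branch lengths in $[0,\infty]$, and we use these limits in proofs. The *star* is the limit in which all internal lengths are zero. If all internal branches have length at least $f$, each quartet tree that conflicts with $\mathcal T$ is displayed by $G$ with probability at most $e^{-f}/3$ [9].

**Notation** An observed tree $t$ is an unrooted binary topology on a set $\mathcal L(t)\subseteq\mathcal X$. Each set of at most three taxa carries exactly one tree; the empty tree is written $\emptyset$. We write $t|_B$ for the restriction of $t$ to $B\cap\mathcal L(t)$. We write $b\preceq t$, and say that $t$ *displays* $b$, if $t|_{\mathcal L(b)}=b$. Put
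$$D_b(t)=\mathbb I\{b\preceq t\},\qquad P_{\mathcal T}(t)=\Pr[t\preceq G].$$

The relation $\preceq$ is a partial order, so every real function on trees has a unique expansion $\varphi=\sum_b c(b)D_b$. Its *degree* is the largest number of leaves of a tree $b$ with $c(b)\neq0$. If $\varphi(t)$ depends only on $t|_B$, only trees on subsets of $B$ occur in the expansion.

**Tuple-based methods** Let $\ell\ge2$. A *Type 1 $\ell$-tuple method* [1] computes, for each set $B$ of $\ell$ taxa, statistics that depend only on the input restricted to $B$. It then applies a function $\alpha$ to these statistics. We regard the input as a multiset of topologies, so the statistics do not depend on the order of the genes. They are then determined by the *$\ell$-table*
$$\Big(\sum_{i=1}^m D_b(t_i)\Big)_{|\mathcal L(b)|\le\ell}.$$
Our lower bounds for Type 1 methods hold for every function of the $\ell$-table, randomized or not. Exact ASTRAL, which maximizes the number of quartet trees shared with the input, is a function of the 4-table.

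**Taxon-deletion models** A *deletion model* draws a set $S$ of retained taxa from a distribution that may depend on $G$, independently across genes, and reveals $G|_S$. Its *coverage* is the minimum of $\Pr[B\subseteq S]$ over all sets $B$ of four taxa.

Two models are taken from [1]. In $M_{fsc}$ (with parameter 4), $S$ is independent of $G$ and the coverage is positive. In its special case $M_{iid}$, each taxon is retained independently with probability $p\in(0,1)$. We add a second phase of sampling, in the tradition of [10].

**Definition 1** *A **fill-in model** ($M_{fill}$) consists of a distribution $w$ on subsets of $\mathcal X$ and a function $a$ from trees to $[0,1]$. A pilot set $R\sim w$ is drawn independently of $G$. With probability $a(G|_R)$ the gene is filled in and $G$ is observed. Otherwise $G|_R$ is observed. The pilot set of a filled-in gene is not recorded. We require*
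$$p^*:=\min_{|B|=4}\Pr[B\subseteq R]>0.$$

Taking $a\equiv0$ gives $M_{fsc}$. Thus $M_{fill}$ data are $M_{fsc}$ data to which correct information has been added.

The probability of observing $t$ is $\pi(t)P_{\mathcal T}(t)$, where
$$\pi(t)=\begin{cases}w(\mathcal L(t))\,(1-a(t)),&\mathcal L(t)\ne\mathcal X,\\ w(\mathcal X)+\sum_{R\neq\mathcal X}w(R)\,a(t|_R),&\mathcal L(t)=\mathcal X.\end{cases}\tag{1}$$
Equivalently, the probability of retaining a set $S$ given $G$ is $\pi(G|_S)$. This is the MAR property.

The mean of a function $\varphi$ of the observed tree is
$$\sum_t w(\mathcal L(t))\big[P_{\mathcal T}(t)\varphi(t)-a(t)\,\Delta_{\mathcal T}\varphi(t)\big],\qquad \Delta_{\mathcal T}\varphi(t):=\sum_{g\succeq t}P_{\mathcal T}(g)\big(\varphi(t)-\varphi(g)\big),\tag{2}$$
where $g$ ranges over trees on all of $\mathcal X$. We call $\varphi$ a *martingale for $\mathcal T$* if $\Delta_{\mathcal T}\varphi\equiv0$. In that case the tower property gives
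$$\varphi(G|_S)=\mathbf E\big[\varphi(G|_{S'})\,\big|\,G|_S\big]\qquad\text{for all }S\subseteq S'\subseteq\mathcal X.\tag{3}$$

## Results

We begin with two elementary benchmarks, one for adversarial deletion and one for likelihood. The three lower bounds follow.

### Results under an adversary model

The following species trees are used several times. Write $\mathcal X=\{u_1,u_2,u_3\}\cup Z$ with $N=|Z|=n-3$, and fix a rooted binary tree $\tau$ on $Z$. For $\{i,j,k\}=\{1,2,3\}$, let $\mathcal T_i(L)$ have topology $(((u_j,u_k),u_i),\tau)$. The branch above $(u_j,u_k)$ has length $f$, and every other internal branch has length $L\in[f,\infty]$. Let $G_i$ be its unrooted topology, and put
$$\beta=e^{-f}/3,\qquad\gamma=1-e^{-f}.$$
Under $\mathcal T_i(\infty)$, the gene tree equals $G_j$ with probability $\beta+\gamma\,\mathbb I\{i=j\}$ for $j=1,2,3$.

**Proposition 2** *(1) Suppose that all internal branches have length at least $f$ and that the deletion model has coverage at least $\rho>e^{-f}$. Then exact ASTRAL errs with probability at most $n^4\exp(-m(\rho-e^{-f})^2/2)$.*

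*(2) For each finite $L\ge f$, there are deletion models of coverage $e^{-f}$ under which the three trees $\mathcal T_i(L)$ produce identically distributed data.*

*Proof* (1) On any four taxa, each wrong quartet tree is observed with probability at most $\beta$, so the correct one is observed with probability at least $\rho-2\beta$. The gap is at least $\rho-e^{-f}$. By Hoeffding's inequality and a union bound, the correct quartet tree is strictly the most frequent on every four taxa, except with the stated probability. The true topology is then the unique optimum.

(2) With probability $e^{-f}$ the lineages of $u_j$ and $u_k$ fail to coalesce on the branch directly above them. Given this event, the gene tree has a distribution $P_0$ that does not depend on $i$. Keep the whole gene with probability $e^{-f}P_0(G)/P_{\mathcal T_i(L)}(G)\le1$, and otherwise delete every taxon. □

So $f=\ln(1/\rho)$ is the exact threshold against an adversary.

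### Results for likelihood under $M_{fill}$

Under $M_{fill}$ there is no such threshold for likelihood. This is an instance of ignorability [6, 7], applied to the likelihood of gene tree topologies [11] through a standard Hellinger bound.

Let $\mathcal G_m$ be the set of rooted binary species trees in which every internal length $\theta$ satisfies $m^2e^{-\theta}\in\{0,1,\dots,m^2-1\}$. The *likelihood method* returns the unrooted topology of a maximizer of $\prod_iP_{\mathcal T}(t_i)$ over $\mathcal G_m$. It uses neither $w$ nor $a$.

**Proposition 3** *If all internal branches have length at least $f$, then under any $M_{fill}$ model the likelihood method errs with probability at most*
$$\frac{n^3}{m}+(2nm^2)^n\exp\Big(-\tfrac29\,m\,p^*(1-e^{-f})^2\Big).$$

*Proof* Round each $e^{-\theta}$ down to obtain $\tilde{\mathcal T}\in\mathcal G_m$. This only lengthens branches. A given pair of lineages entering a branch merges in the added stretch with probability at most $m^{-2}$. Hence samples of $m$ genes from $\mathcal T$ and $\tilde{\mathcal T}$ can be coupled to agree except with probability $n^3/m$. We may therefore assume that the data come from $\tilde{\mathcal T}$.

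Let $\mathcal T'\in\mathcal G_m$ disagree with $\tilde{\mathcal T}$ on a set $B$ of four taxa. Their quartet distributions on $B$ have total variation distance at least $\delta=\frac23(1-e^{-f})$. Put
$$H(t)=\sqrt{P_{\tilde{\mathcal T}}(t)P_{\mathcal T'}(t)},\qquad H_R=\sum_{\mathcal L(t)=R}H(t).$$
Then $H_B\le1-\delta^2/2$. By Cauchy–Schwarz, $H_R\le1$ for all $R$, $H_R\le H_B$ for $R\supseteq B$, and the sum of $H(g)$ over complete trees $g\succeq t$ is at most $H(t)$. It follows from (1) that
$$\sum_t\pi(t)H(t)\le\sum_Rw(R)H_R\le1-p^*\delta^2/2.$$
The left side is the mean square root of the likelihood ratio for one gene. By Markov's inequality, $\mathcal T'$ is at least as likely as $\tilde{\mathcal T}$ with probability at most $\exp(-mp^*\delta^2/2)$. Finally, $|\mathcal G_m|\le(2nm^2)^n$. □

### A sharp threshold for Type 1 methods under $M_{fill}$

An investigator who follows up the loci that conflict with the true tree can mislead ASTRAL.

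**Example 4** Let $\rho<e^{-f}$ and take $\mathcal T_1(\infty)$. The pilot set is $\mathcal X$ with probability $\eta$, and otherwise it is $\{u_1,u_2,u_3,z\}$ with $z$ uniform in $Z$. A gene is filled in exactly when its pilot tree conflicts with $G_1$.

A gene is then complete with probability $2\beta+(1-2\beta)\eta$. On $\{u_1,u_2,u_3,z\}$, each wrong quartet tree is observed with probability $\beta$, and the correct one with probability $(1-2\beta)(\eta+(1-\eta)/N)$. Choose $\eta$ so that $(1-2\beta)\eta$ is just below $\beta$, and then take $N$ large. The coverage exceeds $\rho$, and on each of these sets the correct quartet tree is the rarest.

The trees $G_1$ and $G_2$ agree on all other sets of four taxa, so ASTRAL eventually prefers $G_2$ to $G_1$. The inequalities are strict, so the same holds for $\mathcal T_1(L)$ with $L$ large and finite.

In this example a better method could detect the bias from the quartet counts. The next theorem shows that it can be hidden from all Type 1 methods, even those whose tuples have size of order $\sqrt n$.

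**Theorem 5** *Fix $f>0$ and $0<\rho<e^{-f}$. There is a constant $c=c(f,\rho)$ such that the following holds whenever $n\ge c\ell^2$. Let $\mathcal C$ be the class of pairs, each consisting of a model species tree on $n$ taxa and an $M_{fill}$ model, for which*

- *all internal branches have length at least $f$,*
- *$p^*\ge e^{-f}/3$, and*
- *a gene is complete with probability at least $\rho$.*

*Then every Type 1 $\ell$-tuple method satisfies*
$$\liminf_{m\to\infty}\ \sup_{\mathcal C}\ \Pr[\text{the returned topology is wrong}]\ \ge\ \tfrac23.$$

On the same class, the worst-case error of the likelihood method tends to zero by Proposition 3. If instead $\rho>e^{-f}$, the worst-case error of ASTRAL tends to zero by Proposition 2.

We need two lemmas. The first lets us dispense with all assumptions on $\alpha$.

**Lemma 6** *Let $Q,Q'$ be distributions on trees with the same support. Let $\delta_m$ be the total variation distance between the $\ell$-tables of $m$ independent draws from each. If every function of degree at most $\ell$ has the same mean under $Q$ and $Q'$, then $\lim\delta_m<1$. If this holds for degree at most $2\ell$, then $\lim\delta_m=0$.*

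*Proof* Let $D(t)=(D_b(t))_{|\mathcal L(b)|\le\ell}$, and fix $t_0$ in the support. The vectors $D(t)-D(t_0)$, for $t$ in the support, generate a lattice, which we identify with $\mathbb Z^k$. The case $k=0$ is trivial.

After subtracting $mD(t_0)$, each table is a sum $S_m$ of independent bounded steps whose support contains $0$ and generates $\mathbb Z^k$. The two step distributions have a common mean $v$ and nonsingular covariance matrices $\Sigma,\Sigma'$. For such a sum, the lattice local limit theorem [12, §22] states that
$$\sup_{x\in\mathbb Z^k}\big|m^{k/2}\Pr[S_m=x]-g_\Sigma\big((x-mv)/\sqrt m\big)\big|\to0,$$
where $g_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

Spread each atom uniformly over its unit cube, center and rescale, and apply Scheffé's lemma. This shows that $\delta_m$ converges to the total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, which is less than 1. Each product $D_bD_{b'}$ has degree at most $2\ell$, so the stronger hypothesis gives $\Sigma=\Sigma'$. □

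The second lemma is a variant of Špalek's dual polynomial for the OR function [13], from which we take the quadratic spacing of the nodes and the factorial estimate. The same square-root phenomenon appears earlier in [14, 15].

**Lemma 7** *Let $d,K\ge1$ be integers and put $s_r=1+Kr^2$ for $0\le r\le d$. There are nonzero reals $\lambda_0,\dots,\lambda_d$ such that $\sum_r\lambda_rh(s_r)=h(0)$ for every polynomial $h$ of degree at most $d$, and*
$$1\le\lambda_0\le e^{2/K},\qquad\sum_{r\ge1}|\lambda_r|\le4e^{2/K}/K.$$

*Proof* Take the Lagrange weights $\lambda_r=\prod_{j\ne r}s_j/(s_j-s_r)$. Then $\lambda_0=\prod_{j=1}^d\big(1+1/(Kj^2)\big)$. For $r\geq1$,
$$|\lambda_r|\le\frac{\lambda_0}{Kr^2}\prod_{\substack{1\le j\le d\\ j\ne r}}\frac{j^2}{|j^2-r^2|}=\frac{\lambda_0}{Kr^2}\cdot\frac{2\,(d!)^2}{(d-r)!\,(d+r)!}\le\frac{2\lambda_0}{Kr^2}.$$
Both bounds now follow from $\sum_{j\ge1}j^{-2}<2$. □

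*Proof of Theorem 5* We construct one fill-in model for each tree $\mathcal T_i(\infty)$, and pass to finite branch lengths at the end.

*The pilot sets.* Apply Lemma 7 with $d=2\ell$, and define
$$\kappa_0=\frac1K,\qquad\kappa_r=2|\lambda_r|\ \ (r\ge1),\qquad\kappa=\sum_r\kappa_r,\qquad w_r=\frac{\kappa_r}{\beta}+\frac{\gamma|\lambda_r|}{\beta+\gamma}.$$
As $K\to\infty$, we have $\kappa\to0$ and $\sum_rw_r\to\gamma/(\beta+\gamma)$, uniformly in $d$. The last limit is less than $1-\beta$ because $\beta+\gamma<1$. So we can fix $K=K(f,\rho)$ with
$$3(\beta-\kappa)>\rho,\qquad\sum_rw_r\le1-\beta.$$
Take $c=6K$, which ensures $s_d<N$.

With probability $w_r$, the pilot set is *of type $r$*: it consists of $u_1,u_2,u_3$ and a uniformly random $s_r$-subset of $Z$. With the remaining probability it is $\mathcal X$. Thus $p^*\ge\beta$.

*The fill-in rule.* A pilot set contains $u_1,u_2,u_3$ and at least one taxon of $Z$, so the pilot tree shows which $G_j$ is the gene tree. In the model for $\mathcal T_i(\infty)$, a pilot tree of type $r$ that is displayed by $G_j$ is left incomplete with probability
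$$\frac{\kappa_r+\gamma\lambda_r\,\mathbb I\{i=j\}}{w_r\,(\beta+\gamma\,\mathbb I\{i=j\})}.$$
This number is positive by the choice of $\kappa_r$, and at most 1 by the choice of $w_r$. All other pilot trees are filled in.

*The observed distribution.* Let $U_{j,r}$ be the distribution of $G_j$ restricted to a pilot set of type $r$. Since $\sum_r\lambda_r=1$, the complete tree $G_j$ is observed with probability
$$\beta+\gamma\,\mathbb I\{i=j\}-\sum_r\big(\kappa_r+\gamma\lambda_r\,\mathbb I\{i=j\}\big)=\beta-\kappa.$$
So a gene is complete with probability greater than $\rho$. The observed tree has distribution
$$Q_i=Q_0+\gamma\sum_r\lambda_rU_{i,r},$$
where the measure $Q_0$ does not depend on $i$. The three distributions $Q_i$ have the same support.

Let $b$ be a tree with at most $2\ell$ leaves, $k$ of them in $Z$. Then
$$\sum_r\lambda_r\,\mathbf E_{U_{i,r}}[D_b]=D_b(G_i)\sum_r\lambda_r\binom{s_r}{k}\Big/\binom Nk.$$
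If $k\ge1$, this is zero by Lemma 7, because $\binom sk$ is a polynomial in $s$ of degree at most $d$ that vanishes at $0$. If $k=0$, then $b$ has at most three leaves and the value is 1 for every $i$. Hence every function of degree at most $2\ell$ has the same mean under $Q_1,Q_2,Q_3$.

*Conclusion.* By Lemma 6, the distances between the three distributions of the $\ell$-table tend to zero. The topologies $G_i$ are distinct, so the three success probabilities sum to at most $1+o(1)$. One of them is therefore at most $1/3+o(1)$.

For fixed $m$ and a fixed fill-in model, the distribution of the data under $\mathcal T_i(L)$ converges to that under $\mathcal T_i(\infty)$ as $L\to\infty$. For large finite $L$ the pair belongs to $\mathcal C$, and its error probability is arbitrarily close to the limiting one. □

### Exact imitation of another species tree

In Theorem 5 the long branches of the hard species tree may grow with $m$, and the wrong topologies are close to the true one. For short branches we obtain fixed species trees with arbitrary topologies, and a pattern of missing taxa that has exactly the $M_{iid}$ distribution. Write $\mu(S)=p^{|S|}(1-p)^{n-|S|}$.

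**Theorem 8** *Let $n>2\ell$ and $p,\eta\in(0,1)$. There is $\varepsilon>0$ with the following property. For any two model species trees $\mathcal T,\mathcal T'$ whose internal branches all have length at most $\varepsilon$, there is an $M_{fill}$ model such that, when genes evolve in $\mathcal T$:*

1. *the set of retained taxa has distribution $\mu$;*
2. *for every set $B$ of at most $\ell$ taxa, the restriction of the observed tree to $B$ has the same distribution as under $\mathcal T'$ and $M_{iid}$ with parameter $p$;*
3. *for every gene tree, each set $S$ is retained with probability between $(1-\eta)\mu(S)$ and $(1+\eta)\mu(S)$.*

Theorem 4 of [1] assumes two properties of a method. Property (i) says that on complete gene trees its statistics converge in probability to a constant vector. Property (ii) says that $\alpha$ returns the true topology on a neighborhood of that vector. The *natural extension* of the method computes the statistics for $B$ from the genes that contain all of $B$.

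**Corollary 9** *If $n>2\ell$, no Type 1 $\ell$-tuple method is statistically consistent under all $M_{fill}$ models. Moreover, in the setting of Theorem 8, the natural extension of every Type 1 $\ell$-tuple method with properties (i) and (ii) converges to the topology of $\mathcal T'$.*

*Proof* Choose $\mathcal T,\mathcal T'$ with different unrooted topologies. The two data distributions compared in Theorem 8 have full support, and both come from $M_{fill}$ models. By part 2 and Lemma 6, the distance between their $\ell$-tables does not tend to 1. So no function of the table is consistent for both.

For the second claim, part 2 shows that the genes containing $B$, restricted to $B$, form a sample from the MSC on $\mathcal T'$ restricted to $B$. Its size tends to infinity. Now apply (i) and (ii) to $\mathcal T'$. □

By (2), filling in can change the mean of any statistic that is not a martingale. The main step is therefore to show that the star has no nonconstant martingale of low degree. We begin with a positivity property of the coalescent.

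**Lemma 10** *Let $G$ be a gene tree of the star. Let $C,I,I'$ be disjoint sets of taxa with $|I|=|I'|=J\ge1$. Let $h$ be a nonzero function on the trees with leaf set $C\cup I$ that is invariant under permutations of $I$. Transfer $h$ to $C\cup I'$ by a bijection $I\to I'$. Then*
$$\mathbf E\big[h(G|_{C\cup I})\,h(G|_{C\cup I'})\big]>0.$$

*Proof* We use the splitting representation of the coalescent topology [16]. Attach independent uniform variables $V_v\in(0,1)$ to the vertices of the infinite rooted binary tree. Given $V$, each taxon independently follows an infinite path from the root, turning left at $v$ with probability $V_v$. The paths are almost surely distinct. The rooted topology that they span has the Yule–Harding distribution, which is that of the coalescent in a single population.

Let $\Psi$ be the conditional mean of $h(G|_{C\cup I})$ given $V$ and the paths of $C$. The remaining paths are conditionally independent and identically distributed, so the expectation in the lemma equals $\mathbf E[\Psi^2]$. It suffices to show that $\Psi\neq0$ with positive probability.

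If $|C\cup I|=1$, then $h$ is a nonzero constant and we are done. Otherwise choose $b$ with $h(b)\ne0$, root it on an edge, and embed it as the top of the infinite binary tree. Each leaf $x\in C\cup I$ becomes a vertex $v_x$, and every infinite path passes through exactly one of these vertices. Let $W_x$ be the probability, given $V$, that a path passes through $v_x$. The vector $W$ is a diffeomorphic image of the variables at the internal vertices of the embedded tree. So it has a density on the simplex.

With positive probability, the path of each $x\in C$ passes through $v_x$. Condition on this event, on the variables at and below all the $v_x$, and on the continuations of the paths of $C$. This only reweights the density of $W$ by $\prod_{x\in C}W_x$.

Now sum over the vertices $v_x$ through which the paths of $I$ pass. This expresses $\Psi$ as a homogeneous polynomial of degree $J$ in $W$, with coefficients fixed by the conditioning. The monomial $\prod_{x\in I}W_x$ arises exactly when the paths of $I$ occupy the vertices $v_x$, $x\in I$, one each. In that case $G|_{C\cup I}$ equals $b$ up to a permutation of $I$. The coefficient of this monomial is therefore $J!\,h(b)\ne0$. A nonzero homogeneous polynomial vanishes only on a null subset of the simplex, which completes the proof. □

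**Lemma 11** *If $n>2\ell$, every martingale for the star of degree at most $\ell$ is constant.*

*Proof* Suppose not, and subtract a constant so that $\varphi\ne0$ and $\varphi(\emptyset)=0$. The martingales of degree at most $\ell$ that vanish at $\emptyset$ form a vector space closed under permutations of $\mathcal X$.

*Symmetrization.* Choose a maximal family of disjoint transpositions $\sigma_1,\dots,\sigma_r$, possibly empty, such that $\prod_i(1-\sigma_i)\varphi\ne0$. Replace $\varphi$ by this function and write $\varphi=\sum_bc(b)D_b$. Let $A$ be the set of taxa that no $\sigma_i$ moves. By maximality, $\varphi$ and $c$ are invariant under all permutations of $A$.

Since $\sigma_i\varphi=-\varphi$, a tree $b$ with $c(b)\ne0$ contains at least one taxon from each transposed pair. Hence
$$J:=\max\{|\mathcal L(b)\cap A|:c(b)\ne0\}\le\ell-r,\qquad|A|=n-2r>2J.$$
Among the trees $b$ with $c(b)\ne0$ and $J$ leaves in $A$, choose one for which $C=\mathcal L(b)\setminus A$ is minimal under inclusion.

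*Case $J\ge1$.* For $I\subseteq A$ put
$$Y_I=\sum_{C'\subseteq C}c(G|_{C'\cup I}).$$
Then $Y_I=0$ if $|I|>J$. By the minimality of $C$, $Y_I=c(G|_{C\cup I})$ if $|I|=J$.

List $A$ as $x_1,x_2,\dots$ and put $A_k=\{x_1,\dots,x_k\}$. Define
$$M_k=\varphi(G|_{C\cup A_k})=\sum_{I\subseteq A_k}Y_I.$$
By (3), for $0\le k\le2J-1$,
$$0=\mathbf E[M_k(M_{k+1}-M_k)]=\sum_{I,I'\subseteq A_k}\mathbf E\big[Y_I\,Y_{I'\cup\{x_{k+1}\}}\big].$$
Group the terms by the set $I\cup I'$, as in the variance calculation for U-statistics [17]. By symmetry in $A$, the total of a group depends only on $j=|I\cup I'|$; call it $e_j$. Thus
$$\sum_{j\le k}\binom kj e_j=0\qquad(0\le k\le2J-1),$$
and induction gives $e_0=\dots=e_{2J-1}=0$.

A nonzero term of $e_{2J-1}$ must have $I$ and $I'$ disjoint, of sizes $J$ and $J-1$. Every such term is positive by Lemma 10. So $e_{2J-1}>0$, a contradiction.

*Case $J=0$.* Here $C\ne\emptyset$ because $c(\emptyset)=0$. Choose $z\in C$ and $x\in A$, and put $C^-=C\setminus\{z\}$. By the minimality of $C$,
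$$\varphi(G|_{C^-\cup\{x\}})=0,\qquad\varphi(G|_{C\cup\{x\}})=c(G|_C).$$
By (3), $c(G|_C)$ is orthogonal to every function of $G|_{C^-\cup\{x\}}$. This contradicts Lemma 10 for the sets $C^-$, $\{z\}$ and $\{x\}$. □

*Proof of Theorem 8* Take $w(R)=\mu(R)/(1-p^n)$ for $R\ne\mathcal X$, and $w(\mathcal X)=0$. For a vector $y$ indexed by the incomplete trees, set
$$a(t)=p^n-(1-p^n)y_t.$$
This defines an $M_{fill}$ model for all small $y$. By (1), $y=0$ gives the same data distribution as $M_{iid}$, and part 3 holds whenever $y$ is small enough.

Write $\mathbf E_{\mathcal T,y}$ for the mean over the observed tree. By (2),
$$\mathbf E_{\mathcal T,y}[\varphi]=\mathbf E_{\mathcal T,0}[\varphi]+\sum_ty_t\,\mu(\mathcal L(t))\,\Delta_{\mathcal T}\varphi(t).\tag{4}$$

Let $\Phi$ be the space of functions $\varphi(t)=\varphi_1(t)+\psi(\mathcal L(t))$ such that $\varphi_1$ has degree at most $\ell$, $\psi$ is arbitrary, and $\varphi(\emptyset)=0$. Parts 1 and 2 will follow once $\mathbf E_{\mathcal T,y}$ and $\mathbf E_{\mathcal T',0}$ agree on $\Phi$. The sum in (4) defines a linear map $y\mapsto\Lambda_{\mathcal T}y$ into the dual space $\Phi^*$, and we must solve
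$$\Lambda_{\mathcal T}y=\mathbf E_{\mathcal T',0}-\mathbf E_{\mathcal T,0}.\tag{5}$$

We claim that $\Lambda_{\mathcal T}$ is onto when $\mathcal T$ is the star. Otherwise some nonzero $\varphi\in\Phi$ is a martingale for the star. Write $\varphi_1=\sum_b c(b)D_b$. By (3), $\mathbf E[\varphi(G|_S)]=\varphi(\emptyset)=0$ for every $S$, so
$$\psi(S)=-\sum_bc(b)\,P_{\mathcal T}(b)\,\mathbb I\{\mathcal L(b)\subseteq S\}.$$
Hence $\psi(\mathcal L(t))$ has degree at most $\ell$, and so does $\varphi$. Lemma 11 gives $\varphi=0$, which proves the claim.

The matrix of $\Lambda_{\mathcal T}$ depends continuously on the gene tree distribution. So it has a uniformly bounded right inverse for all $\mathcal T$ near the star. The right side of (5) tends to zero with $\varepsilon$, uniformly in $\mathcal T$ and $\mathcal T'$. For small $\varepsilon$, equation (5) therefore has a solution as small as we require. □

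The proofs in this section apply without change to rooted gene trees, where the tree $b$ in Lemma 10 comes with its root. They therefore also cover rooted triple methods such as MP-EST, for $n\ge7$.

### Results for methods that score topologies

Some methods that are not of Type 1 still maximize a total $\sum_is(T,t_i)$ over unrooted binary topologies $T$. Examples are the exact versions of Asteroid [5], Robinson–Foulds supertrees, and matrix representation with parsimony. We allow $s$ to be any real function. We call it *consistent* if the true topology is the unique maximizer with probability tending to 1.

**Theorem 12** *For $n\ge5$, no score $s$ is consistent for all model species trees and all $M_{fill}$ models.*

The proof uses the fact that unrooted gene trees on five taxa are sensitive to the root of the species tree [9].

*Proof* Suppose that $s$ is consistent. Fix topologies $T\ne T'$ and put $\varphi=s(T,\cdot)-s(T',\cdot)$. Under every $M_{fill}$ model, the law of large numbers forces the mean of $\varphi$ to be nonnegative when the true topology is $T$, and nonpositive when it is $T'$.

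For $o\in\mathcal X$, let $\mathcal T_o$ be the limiting species tree in which $o$ is the outgroup, the branch above $\mathcal X\setminus\{o\}$ is infinite, and all other internal lengths are zero. The star and each $\mathcal T_o$ are limits of model species trees with unrooted topology $T$, and also of ones with topology $T'$. At these limits, $\varphi$ has mean zero under every $M_{fill}$ model. Taking $w$ with full support and varying $a$ in (2) shows that $\varphi$ is a martingale for each limit. Taking $a\equiv1$ shows that $\mathbf E[\varphi(G)]=0$.

Let $q$ be a quartet tree on $B$, and let $z\notin B$. A tree on five taxa has one *middle* leaf, which belongs to neither cherry. Five trees on $B\cup\{z\}$ display $q$, and their middle leaves are distinct. Write $t_o$ for the one with middle leaf $o$, and put $\delta_o=\varphi(t_o)-\varphi(q)$.

Under the star these five trees are equally likely, so (3) gives $\sum_x\delta_x=0$. Now take $o\in B\cup\{z\}$. Under $\mathcal T_o$, the other four taxa form a rooted coalescent tree, in which each balanced topology has probability $1/9$ and each caterpillar has probability $1/18$. Hence $t_o$ is twice as likely as each of the other four trees, and (3) gives $\delta_o+\sum_x\delta_x=0$. Therefore every $\delta_o$ is zero.

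It follows that two quartet trees displayed by a common five-taxon tree have the same value of $\varphi$. The tree $((x_1,z),x_2,(x_3,x_4))$ displays $x_1x_2|x_3x_4$ and $zx_2|x_3x_4$. The tree $((z,x_2),x_4,(x_1,x_3))$ displays $zx_2|x_3x_4$ and $x_1x_3|x_2x_4$. So $\varphi$ is constant on the three quartet trees on any four taxa. By (3) the constant is $\mathbf E[\varphi(G)]=0$.

Finally, consider the model in which the pilot set is a uniformly random set of four taxa and $a\equiv0$. Under it, $T$ and $T'$ always have equal scores, contradicting consistency. □

## Discussion

Theorem 4 of [1] needs no condition on branch lengths because deletion is independent of the gene tree. For ASTRAL, independence can be dropped altogether when $f>\ln(1/\rho)$. Below that threshold, in the worst-case sense of Theorem 5, it cannot even be weakened to MAR for any Type 1 method with $n\ge c\ell^2$. These methods thus have the same threshold under MAR as under an adversary, whereas likelihood has no threshold under $M_{fill}$.

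The threshold is not confined to very short branches. The *i.i.d.* simulations in [1] with 30% and 60% missing data have coverage $0.7^4$ and $0.4^4$. For those values of $\rho$ it is about 1.4 and 3.7 coalescent units.

Theorem 8 shows that the presence–absence matrix need not reveal the problem. There is a simple remedy if the sampling history is known: restricting each gene to its pilot set restores an $M_{fsc}$ model.

Our results have several limitations.

- They are worst-case constructions, and we have not measured the effect on simulated or biological data.
- They concern true gene tree topologies, and do not cover methods that use gene tree branch lengths or sequences.
- The bound $\varepsilon$ in Theorem 8 is not explicit.
- The likelihood method is a statistical benchmark, and we make no claim about its running time.

## Conclusions

Completing some genes, after looking at their partial trees, adds only correct information. It can nevertheless destroy the consistency of every Type 1 method with $\ell<n/2$ and of every additive score on unrooted topologies, while likelihood remains consistent.

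Two questions remain open. We do not know whether tuples much larger than $\sqrt n$ can beat the threshold $\ln(1/\rho)$ on all species trees. We also do not know whether a method with polynomial running time can match the polynomial data requirement of likelihood under $M_{fill}$.

## Abbreviations

*i.i.d.*: Independent and identically distributed; MAR: Missing at random; MSC: Multi-species coalescent

## References

1. Nute M, Chou J, Molloy EK, Warnow T. The performance of coalescent-based species tree estimation methods under models of missing data. BMC Genomics. 2018;19(Suppl 5):286.
2. Mirarab S, Reaz R, Bayzid MS, Zimmermann T, Swenson MS, Warnow T. ASTRAL: genome-scale coalescent-based species tree estimation. Bioinformatics. 2014;30(17):i541–8.
3. Liu L, Yu L, Edwards SV. A maximum pseudo-likelihood approach for estimating species trees under the coalescent model. BMC Evol Biol. 2010;10:302.
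4. Rhodes JA, Nute MG, Warnow T. NJst and ASTRID are not statistically consistent under a random model of missing data. arXiv:2001.07844. 2020.
5. Morel B, Williams TA, Stamatakis A. Asteroid: a new algorithm to infer species trees from gene trees under high proportions of missing data. Bioinformatics. 2023;39(1):btac832.
6. Rubin DB. Inference and missing data. Biometrika. 1976;63(3):581–92.
7. Heitjan DF, Rubin DB. Ignorability and coarse data. Ann Stat. 1991;19(4):2244–53.
8. Little RJA, Rubin DB. Statistical Analysis with Missing Data. 2nd ed. Hoboken: Wiley; 2002.
9. Allman ES, Degnan JH, Rhodes JA. Identifying the rooted species tree from the distribution of unrooted gene trees under the coalescent. J Math Biol. 2011;62(6):833–62.
10. Neyman J. Contribution to the theory of sampling human populations. J Am Stat Assoc. 1938;33:101–16.
11. Wu Y. Coalescent-based species tree inference from gene tree topologies under incomplete lineage sorting by maximum likelihood. Evolution. 2012;66(3):763–75.
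12. Bhattacharya RN, Ranga Rao R. Normal Approximation and Asymptotic Expansions. New York: Wiley; 1976.
13. Špalek R. A dual polynomial for OR. arXiv:0803.4516. 2008.
14. Linial N, Nisan N. Approximate inclusion-exclusion. Combinatorica. 1990;10(4):349–65.
15. Nisan N, Szegedy M. On the degree of Boolean functions as real polynomials. Comput Complexity. 1994;4(4):301–13.
16. Aldous D. Probability distributions on cladograms. In: Aldous D, Pemantle R, editors. Random Discrete Structures. New York: Springer; 1996. p. 1–18.
17. Hoeffding W. A class of statistics with asymptotically normal distribution. Ann Math Stat. 1948;19(3):293–325.
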